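# Nonparametric Identification of Selection Models When the Treatment and the Number of Treatments Are Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $Y=g_D(X)+U_D$, where the treatment $D$ takes an unknown finite number of values, may be chosen on the basis of the errors, and is never observed. We show that a cross section of $(Y,X)$ identifies the number of treatments and, up to labels, the joint distribution of $(Y,D)$ given $X$. Identification holds within the class of smooth models in which selection affects the errors through the choice probabilities, and covariates can shift the differences between the $g_d$ while those probabilities stay fixed. The true errors must avoid an explicit family, in which selection is linear in the probabilities. No symmetry, moments, proxies or large support are needed. The multinomial probit Roy model avoids this family at every nondegenerate parameter value. For two treatments we characterize exactly the error distributions for which identification can fail. We also give an estimator that is consistent over compact classes.

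JEL Codes: C14, C31, C35

Keywords: Unobserved Regressor, Endogenous Switching, Roy Model, Multinomial Choice, Finite Mixtures, Nonparametric Identification

## 1 Introduction

This paper identifies regression models with a discrete regressor that is both unobserved and endogenous. The model is

$$Y=g_D(X)+U_D,\qquad D\in\{1,\dots,K\}. \tag{1}$$

Only $Y$ and $X$ are observed. The number $K$, the functions $g_d$, the error distributions and the rule that assigns $D$ are unknown. We call the values of $D$ treatments. They need not be ordered.

Dong and Lewbel (2009) identify (1) when $K=2$ and the two groups share one error, which is symmetric and independent of $D$ given $X$. Their result shows that the effect of a treatment can be learned without knowing who received it. It excludes selection on the error, and it makes the effect the same for everyone with the same $X$. They leave open the case of more than two groups.

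These restrictions matter in the leading applications. Workers sort into labor market segments partly on earnings that we cannot predict. Firms choose among technologies or pricing regimes on the basis of private information. Often the data record neither the choice nor the number of options. Such endogenous switching regressions with unknown sample separation have usually been estimated assuming two regimes and joint normality. See Maddala (1983) and Dickens and Lang (1985), and Quandt (1972) for exogenous switching. It is then hard to tell whether the estimated regimes come from the data or from normality.

We replace symmetry and independence with two assumptions that are familiar from models with an observed treatment. The first is index sufficiency: among those who choose $d$, the distribution of $U_d$ depends on $X$ only through the vector $p(X)$ of choice probabilities (Ahn and Powell 1993, Dahl 2002). The second is a rank condition: covariates can shift the differences between the $g_d$ while holding $p$ fixed.

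Theorem 1 shows that, among smooth models with these two properties, the distribution of $Y$ given $X$ determines that of $(Y,D)$ given $X$ up to labels, provided the true errors lie outside one explicit family. Anything that would be identified with treatment data is then identified without it. Unlike Dong and Lewbel, we need continuous covariates, so neither result contains the other.

The exceptional family generalizes the linear probability selection model of Olsen (1980). It cannot be ignored, since it contains observationally equivalent models whose average treatment effects have opposite signs. For two treatments, Theorem 2 gives a necessary and sufficient condition on the errors for identification to hold in every design that satisfies our two assumptions.

The closest earlier work is Kitamura and Laage (2018). They identify mixtures of nonparametric regressions, including the number of components, and in an extension they let the mixing weights depend on covariates. We borrow their idea that components can be separated when a covariate shifts them at different rates. They assume that the component error distributions stay fixed as a known covariate varies. With endogenous selection, those distributions stay fixed only along the level sets of $p$. These sets are unknown when $D$ is unobserved, and two competing models may disagree about where they lie. This is the main difficulty we have to overcome.

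Our tool is a property of the model that may be useful elsewhere. Any linear differential equation in $x$ that holds for the observed characteristic function, and has coefficients polynomial in the frequency, also holds for each unobserved treatment group separately. A competing model supplies such equations, and so restricts each of the true groups.

Other approaches use other information. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) identify location mixtures from symmetry. Henry, Kitamura and Salanié (2014) obtain partial identification from a variable that moves the weights but not the components. Jochmans, Henry and Salanié (2017) add tail restrictions to get point identification. An instrument in a selection model generally moves both weights and components. Kasahara and Shimotsu (2019) allow endogeneity but observe a misclassified treatment. Heckman and Honoré (1990) recover skill distributions from pooled earnings, using a known selection rule and unlimited variation in skill prices.

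Section 2 states the main theorem, and Section 3 checks its error condition in standard models. Section 4 gives the exact result for two treatments. We then discuss treatment effects, estimation, and an extension that requires fewer covariates. Proofs are in the Appendix.

## 2 Identification

Let $\mathcal X\subset\mathbb R^k$ be a connected open subset of the support of $X$. It may be arbitrarily small, and all conclusions refer to $x\in\mathcal X$. Any further covariates, including discrete ones, can be conditioned on throughout. Write $p_d(x)=\Pr(D=d\mid X=x)$ and $p=(p_1,\dots,p_K)$. Smooth means infinitely differentiable, and $\partial p(x)$ is the Jacobian of $p$.

ASSUMPTION A1: For each $d$, the functions $g_d$ and $p_d$ are smooth, $p_d>0$, and

$$E\left[e^{itU_d}I(D=d)\mid X=x\right]=a_d(t,p(x)), \tag{2}$$

where for every real $t$ the function $a_d(t,\cdot)$ is smooth on a neighborhood of $p(\mathcal X)$.

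Equation (2) is index sufficiency. It holds in the random utility model

$$D=\arg\max_d\,\{v_d(X)+\varepsilon_d\} \tag{3}$$

if $(\varepsilon,U)$ is independent of $X$ and the differences of the $\varepsilon_d$ have a positive joint density, because $p$ then determines the utility differences (Hotz and Miller 1993). The dependence between $\varepsilon$ and $U$ can be arbitrary. Equation (2) also holds in single index ordered choice models. We do not impose either selection rule.

ASSUMPTION A2: At every $x\in\mathcal X$,

$$\operatorname{rank}\partial(p,\;g_2-g_1,\dots,g_K-g_1)(x)=\operatorname{rank}\partial p(x)+K-1 .$$

For example, let $X=(W,Z)$, where the instruments $Z$ are excluded from the $g_d$. Then A2 holds if $\partial p/\partial z$ has rank $K-1$ and the derivative of the differences $g_d-g_1$ with respect to $w$ has rank $K-1$. With two treatments, this asks for one relevant instrument and one covariate that changes the treatment effect. The probabilities may depend on $W$. Assumption A2 can also hold with no excluded variable.

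Call $(K,p,g,a)$ a *structure*. Define

$$A_d(t,x)=E\left[e^{itY}I(D=d)\mid X=x\right]=e^{itg_d(x)}a_d(t,p(x)).$$

The functions $A_1,\dots,A_K$ describe the distribution of $(Y,D)$ given $X$. The data reveal only their sum,

$$\varphi(t,x)=E\left[e^{itY}\mid X=x\right]=\sum_{d=1}^K A_d(t,x).$$

Two structures are *observationally equivalent* if they have the same $\varphi$.

Say that *selection is linear along a segment* if there are an open interval $I$ and vectors $\pi$ and $m\neq0$, with $\pi+rm\in p(\mathcal X)$ for $r\in I$, such that

$$a_d(t,\pi+rm)=e^{it\sigma_d(r)}\left[\psi_{d0}(t)+\psi_{d1}(t)e^{itr}\right]\quad\text{for all }d,\ r\in I,\ t\ne0, \tag{4}$$

for some smooth real functions $\sigma_d$ and some complex functions $\psi_{d0},\psi_{d1}$.

The name comes from the following case. Let treatment 2 be chosen when a uniform variable $V$ falls below $r$. Let $U_2=V+N$, where $N$ is independent of $V$ and has characteristic function $\chi$. Then $a_2=\chi(t)(e^{itr}-1)/(it)$, which has the form (4).

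ASSUMPTION A3: Selection is not linear along any segment.

THEOREM 1: Let a structure with $K$ treatments satisfy A1, A2 and A3. Let another structure, with any finite number $L$ of treatments, satisfy A1 and A2 and be observationally equivalent to it. Then $L=K$. After one permutation of the labels, the two structures have the same distribution of $(Y,D)$ given $X=x$ for every $x\in\mathcal X$.

The competing structure need not satisfy A3, obey (3), or exclude any variable. No errors need to have moments or densities, and their characteristic functions may have zeros.

The idea of the proof is as follows. The competing structure asserts that, in some direction, one of its groups slides relative to the rest while nothing changes shape. This gives a second order differential equation for $\varphi$. We show that every true $A_d$ satisfies the same equation, and its solutions are those in (4). By A3, the true probabilities must be constant in that direction. Both structures then describe the same rigid motion, and their groups can be matched by speed.

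Assumption A2 cannot simply be dropped. Let $K=2$, let $D=2$ when a uniform $V$ is at most $p_2(X)$, and let $g_2-g_1$ be a constant $\Delta$. Suppose $p_2<c<1$. When $V\le c$, replace $V$ by $V/c$. When $V>c$, replace $V$ by $(V-c)/(1-c)$ and $U_2$ by $U_1-\Delta$. With treatment probability $p_2/c$, the new model produces the same $Y$. It has only added treated people whose effect is zero.

## 3 Standard Selection Models

Theorem 1 is useful only if A3 can be checked. Let $\mathcal S$ be the open simplex of positive probability vectors. In model (3), let $\eta_d=(\varepsilon_d-\varepsilon_l)_{l\ne d}$.

COROLLARY 1: Let A1 and A2 hold. Then A3, and hence the conclusion of Theorem 1, holds in each of the following cases.

(a) The set $p(\mathcal X)$ contains no line segment.

(b) Selection is exogenous, meaning that $a_d(t,\pi)=\pi_d\chi_d(t)$ for arbitrary characteristic functions $\chi_d$.

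(c) Each $a_d(t,\cdot)$ extends to a real analytic function on $\mathcal S$. For every $\pi\in\mathcal S$, $a_d(\cdot,\pi)/\pi_d$ is a characteristic function, and there is no $t_0>0$ such that it vanishes at all of $t_0,2t_0,\dots$.

(d) Model (3) holds with $(\varepsilon,U)$ independent of $X$. Either the $\eta_d$ are nondegenerate normal vectors, or the $\varepsilon_d$ are independent standard Gumbel variables. For each $d$, $U_d=\rho_d'\eta_d+N_d$, where $\rho_d$ is any vector and $N_d$ is independent of $\eta_d$ and has a nonvanishing characteristic function.

Case (a) covers ordered probit selection with three or more treatments, whatever the dependence between selection and outcomes. There, the curve traced by two cumulative probabilities has a strictly monotone slope. Case (d) covers the jointly normal Roy model with any number of sectors, and logit models with linear dependence of the kind used by Dubin and McFadden (1984).

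These cases restrict only the true structure. Data generated by a normal Roy model that satisfies A2 therefore admit no other account of $(Y,D)$ within the whole nonparametric class defined by A1 and A2.

## 4 An Exact Condition for Two Treatments

We first show that identification can fail. Let $V$ be uniform on $[0,1]$, let $N$ have any distribution, and let $V$, $N$ and $X=(W,Z)$ be independent. Put $U_1=N+V$ and $U_2=N-V$, and let $D=2$ when $V\le p_2(X)$. On the set $1<w<3/2$, $1/2<z<1$, consider two structures.

| | $p_2$ | $g_1$ | $g_2$ | Average effect given $w$ |
|---|---|---|---|---|
| First | $z$ | $0$ | $w$ | $w-1$ |
| Second | $1-w+z$ | $w-1$ | $1$ | $1-w$ |

Both satisfy A1 and A2, and in both $Z$ is an excluded instrument that raises participation. The density of $Y-N$ is $I_{[z,1]}+I_{[w-z,w]}$ in the first and $I_{[z,w]}+I_{[w-z,1]}$ in the second. These are equal almost everywhere. The structures are therefore observationally equivalent, although their average effects have opposite signs.

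The example works by pairing the left edge of each group with the right edge of the other. The next theorem shows that with two treatments every failure arises from such an exchange.

Fix an *error family* $a_1(t,\pi),a_2(t,\pi)$, defined and smooth for $\pi_2$ in an open subinterval of $(0,1)$, with each $a_d(\cdot,\pi)/\pi_d$ a characteristic function. Call the family *interchangeable* if it has a representation (4) on some segment of its domain with the following property. For all $s$ in some open interval $J$, each of

$$\psi_{10}(t)+\psi_{20}(t)e^{its}\qquad\text{and}\qquad\psi_{11}(t)+\psi_{21}(t)e^{its} \tag{5}$$

agrees, for $t\ne0$, with the Fourier transform of a nonzero finite positive measure.

THEOREM 2: If an error family for two treatments is not interchangeable, then the conclusion of Theorem 1 holds for every structure that has this family and satisfies A1 and A2. If the family is interchangeable, then the conclusion fails for some such structure, with $k=2$ and a competing structure that also has two treatments.

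## 5 Treatment Effects

Theorem 1 recovers the whole distribution of $(Y,D)$ given $X$. In particular it identifies $p_d(x)=A_d(0,x)$, the outcome distribution in each group, and the probability $\Pr(D=d\mid Y,X)$ that a given person received treatment $d$. Naming the groups takes outside information, such as knowing which treatment an instrument encourages.

Results for observed treatments can then be applied under their own assumptions. For example, let $K=2$ and let $D=2$ when $V\le p_2(W,Z)$. Suppose $V$ is uniform, $(V,U_1,U_2)$ is independent of $(W,Z)$, the errors have finite means, and $Z$ is excluded from the $g_d$. The marginal treatment effect of Heckman and Vytlacil (2005) is $M(w,v)=g_2(w)-g_1(w)+E(U_2-U_1\mid V=v)$, and

$$E(Y\mid W=w,Z=z)=g_1(w)+E(U_1)+\int_0^{p_2(w,z)}M(w,v)\,dv .$$

Under A1 to A3, $p_2$ is identified once the groups are named. Hence $M(w,\cdot)$ is identified almost everywhere on any interval in the range of $p_2(w,\cdot)$. Lee and Salanié (2018) give corresponding results for observed multivalued treatments. As with an observed treatment, population average effects require support conditions or extrapolation.

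## 6 Estimation

Let $(Y_\ell,X_\ell)$, $\ell=1,\dots,n$, be a random sample with $\Pr(X\in\mathcal X)=1$. Let $\mu$ denote the standard normal distribution of the appropriate dimension. For a structure $\theta$ with conditional characteristic function $\varphi_\theta$, define

$$Q_n(\theta)=\iint\left|\frac1n\sum_{\ell=1}^n\left[e^{itY_\ell}-\varphi_\theta(t,X_\ell)\right]e^{iu'X_\ell}\right|d\mu(t)\,d\mu(u).$$

Measure the distance between two structures with the same number of treatments by

$$\sum_d\sup_{x\in\mathcal X}\int\left|A_d(t,x)-\widetilde A_d(t,x)\right|d\mu(t).$$

THEOREM 3: Let $\Theta=\Theta_1\cup\dots\cup\Theta_{\bar K}$, where $\Theta_L$ is a compact set of structures with $L$ treatments that satisfy A1 and A2. Let the true structure belong to $\Theta$ and satisfy A3. Suppose $\widehat\theta\in\Theta$ and $Q_n(\widehat\theta)-\inf_\Theta Q_n\to0$ almost surely. Then, almost surely, $\widehat\theta$ eventually has the true number of treatments, and its distance from the nearest relabeling of the true structure tends to zero.

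The tolerance in the minimization allows finite dimensional sieves that become dense in $\Theta$. We do not establish a rate of convergence.

## 7 Extension: Fewer Covariates

When $\partial p$ has rank $K-1$, A2 requires $2(K-1)$ continuous covariates. It can be weakened to a condition on a single direction, at the price of a larger exceptional family.

ASSUMPTION A2′: At every $x\in\mathcal X$ there is a vector $v$ with $\partial p(x)v=0$ such that the numbers $v'\nabla g_1(x),\dots,v'\nabla g_K(x)$ are distinct.

ASSUMPTION A3′: There do not exist a smooth curve $x(r)$ in $\mathcal X$ with $dp(x(r))/dr\ne0$, and finitely many smooth real functions $\alpha_1,\dots,\alpha_L$ with distinct derivatives at every $r$, such that

$$\operatorname{Wr}\left[e^{it\alpha_1(r)},\dots,e^{it\alpha_L(r)},A_d(t,x(r))\right]=0 \tag{6}$$

for all $d$, all $r$, and all $t$ outside a countable set. Here $\operatorname{Wr}$ is the Wronskian determinant with respect to $r$.

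THEOREM 4: Theorem 1 remains true when A2 is replaced by A2′ for both structures and A3 is replaced by A3′.

COROLLARY 2: Let A1 and A2′ hold. Then A3′, and hence the conclusion of Theorem 4, holds in each of the following cases.

(a) Selection is exogenous.

(b) For at least one $d$, the event $D=d$ is the coordinatewise inequality $\eta\ge b(p(X))$, and $U_d=\rho'\eta+N$. Here $\eta$ is a nondegenerate normal vector, $b$ is smooth and one to one on $p(\mathcal X)$, and no coordinate of $\rho$ is zero. The variables $\eta$, $N$ and $X$ are independent, and $N$ has a nonvanishing characteristic function.

Case (b) restricts the error of only one treatment. Under its conditions and A2′, $K$ continuous covariates are enough for a multinomial probit model with $K$ treatments. Two are enough for an ordered probit model with any number of treatments.

## 8 Conclusions

Under smoothness, index sufficiency and a rank condition, and outside an explicit family of errors, outcomes and covariates identify the distribution of an unobserved endogenous treatment jointly with the outcome. The treatments may be unordered and their number unknown. With two treatments, the error families that permit failure are characterized exactly.

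These results do not say how much precision is lost when the treatment goes unrecorded. Convergence rates remain open, as does an exact version of Theorem 2 for more than two treatments.

## Appendix: Proofs

"Nearly all $t$" means all real $t$ outside a countable set. For a vector field $\xi$, we write $\xi f$ for the derivative of $f$ along $\xi$. The competing structure is $(L,q,h,c)$, with $C_j(t,x)=e^{ith_j(x)}c_j(t,q(x))$. Thus $\sum_dA_d=\varphi=\sum_jC_j$.

LEMMA 1: Given functions $u_1,\dots,u_n:\mathbb R\to\mathbb C$, there is a finite set $\Gamma\subset\mathbb R$ with the following property. Let $f_1,\dots,f_K$ be any linear combinations of $u_1,\dots,u_n$ with coefficients polynomial in $t$. Let $\gamma_d-\gamma_l\notin\Gamma$ for all $d\ne l$. If $\sum_de^{it\gamma_d}f_d(t)=0$ for nearly all $t$, then each $f_d(t)=0$ for nearly all $t$.

PROOF of Lemma 1: Let $R$ be the ring of finite sums $\sum_\lambda P_\lambda(t)e^{it\lambda}$, with $\lambda$ real and $P_\lambda$ a complex polynomial. It is classical that such a sum vanishes identically only if every $P_\lambda$ does. The elements of $R$ are entire functions. So $R$ has a field of fractions $\mathbb F$, and a nonzero element of $R$ has only countably many zeros. Functions from $\mathbb R$ to $\mathbb C$, identified when they agree for nearly all $t$, therefore form a vector space over $\mathbb F$.

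Choose a basis $\omega_1,\dots,\omega_M$ for the $\mathbb F$-span of $u_1,\dots,u_n$. After dividing the basis by a common denominator, all coordinates of $u_1,\dots,u_n$ belong to $R$. Let $\Lambda$ be the finite set of exponents $\lambda$ that occur in these coordinates, and let $\Gamma=\Lambda-\Lambda$.

Multiplication by polynomials creates no new exponents. Hence $f_d=\sum_\nu f_{d\nu}\omega_\nu$, where each $f_{d\nu}\in R$ has its exponents in $\Lambda$. The assumed relation gives $\sum_de^{it\gamma_d}f_{d\nu}=0$ for each $\nu$. The sets $\gamma_d+\Lambda$ are disjoint, so every $f_{d\nu}=0$. ∎

LEMMA 2: Let A1 hold. On an open set $O$, let $\xi$ be a smooth vector field with $\xi p=0$ and with $\xi g_1,\dots,\xi g_K$ distinct at every point. Let $\mathcal D$ be a linear differential operator in $x$ whose coefficients are polynomials in $t$ with coefficients smooth in $x$. If $\mathcal D\varphi=0$ on $O$ for all $t$, then for nearly all $t$ we have $\mathcal DA_d=0$ on $O$ for every $d$.

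PROOF of Lemma 2: The case $K=1$ is trivial. If $K\ge2$, then $\xi$ never vanishes, so $O$ is a countable union of boxes with smooth coordinates $x=(s,z)$ in which $\xi=\partial/\partial s$. Consider one box. There $a_d(t,p(x))=\bar a_d(t,z)$ does not depend on $s$. By the product rule,

$$\mathcal DA_d(t,x)=e^{itg_d(x)}f_d(t,x), \tag{7}$$

where $f_d(\cdot,x)$ is a linear combination, with coefficients polynomial in $t$, of the $z$-derivatives of $\bar a_d(\cdot,z)$ of orders zero up to the order of $\mathcal D$.

Fix $z$. These derivatives, for all $d$, form one finite list of functions of $t$ that does not depend on $s$. Let $\Gamma$ be the set that Lemma 1 assigns to this list. Each difference $g_d-g_l$ is strictly monotone in $s$. So for all but finitely many $s$, none of the differences lies in $\Gamma$. At every such point, Lemma 1 and $\mathcal D\varphi=0$ give $\mathcal DA_d(t,x)=0$ for nearly all $t$.

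As $z$ varies, these points form a dense subset of the box. Choose a countable dense subset of them, and discard the union of their exceptional sets of $t$. For each remaining $t$, continuity in $x$ gives $\mathcal DA_d=0$ on the whole box. ∎

LEMMA 3: Let two observationally equivalent structures satisfy A1. On a nonempty open set $O$, let $\xi$ be a smooth field with $\xi p=0$, $\xi q=0$, and $\xi h_1,\dots,\xi h_L$ distinct at every point. Then there is a map $\iota$ from $\{1,\dots,K\}$ onto $\{1,\dots,L\}$ such that, on some nonempty open subset of $O$,

$$C_j=\sum_{d:\,\iota(d)=j}A_d\qquad\text{for all }j\text{ and }t. \tag{8}$$

PROOF of Lemma 3: Shrink $O$ so that any two of the functions $\xi g_1,\dots,\xi g_K,\xi h_1,\dots,\xi h_L$ are equal either everywhere or nowhere. Group the indices $d$ and $j$ into classes according to this equality.

Let $x(r)$ be the integral curve of $\xi$ through any $x_0\in O$. Along it, $p$ and $q$ are constant, and all the functions in a class $\kappa$ have the same increment $\gamma_\kappa(r)$. Hence

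$$\sum_\kappa e^{it\gamma_\kappa(r)}f_\kappa(t)=0,\qquad f_\kappa(t)=\sum_{d\in\kappa}A_d(t,x_0)-\sum_{j\in\kappa}C_j(t,x_0).$$

The differences of the $\gamma_\kappa$ are strictly monotone. For some $r$ they therefore avoid the set that Lemma 1 assigns to the list of the $f_\kappa$. So each $f_\kappa$ vanishes for nearly all $t$, and by continuity for all $t$.

Set $t=0$. All probabilities are positive, so every class contains both a $d$ and a $j$. By hypothesis, no class contains two $j$'s. Let $\iota(d)$ be the $j$ in the class of $d$. ∎

PROOF of Theorem 1: The ranks of $\partial p$ and $\partial q$ are locally constant on a dense open set. Let $O$ be any sufficiently small ball in that set. The kernels of the two Jacobians vary smoothly over $O$. By A2, the derivative of $(g_2-g_1,\dots,g_K-g_1)$ maps $\ker\partial p$ onto $\mathbb R^{K-1}$. So there are smooth fields $\xi$ with $\xi p=0$ and any prescribed constant values of $\xi(g_d-g_1)$. The same holds for $q$ and $h$. In particular, Lemma 2 applies on $O$ to both structures.

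If $L=1$, (8) is trivial and we go directly to Step 3. Assume $L\ge2$ in Steps 1 and 2.

*Step 1.* Fix $j$. Choose a field $\zeta_j$ with $\zeta_jq=0$ and $\zeta_j(h_j-h_l)=1$ for all $l\ne j$. We show that $\zeta_jp=0$.

Let $h_*$ be any one of the $h_l$ with $l\ne j$, and put $\mathcal E=\zeta_j-it(\zeta_jh_*)$. Then

$$\mathcal EC_j=itC_j,\qquad \mathcal EC_l=0\quad(l\ne j). \tag{9}$$

So $(\mathcal E-it)\mathcal E\varphi=0$. By Lemma 2, $(\mathcal E-it)\mathcal EA_d=0$ for every $d$ and nearly all $t$.

Let $x(r)$ be the integral curve of $\zeta_j$ with $x(0)=x_0\in O$, and define

$$B_d(t,r)=e^{-ith_*(x(r))}A_d(t,x(r)).$$

The differential equation becomes $\partial_r^2B_d=it\,\partial_rB_d$. Hence, for nearly all $t$,

$$B_d(t,r)=\psi_{d0}(t)+\psi_{d1}(t)e^{itr}. \tag{10}$$

Near any $t\ne0$, we can solve (10) for $\psi_{d0}$ and $\psi_{d1}$ from two sufficiently close values of $r$. Since $B_d$ is continuous in $t$, these solutions are continuous in $t$, and (10) extends to all $t\ne0$.

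Equation (10) implies

$$B_d(t,r+2\delta)-(1+e^{it\delta})B_d(t,r+\delta)+e^{it\delta}B_d(t,r)=0 .$$

Let $t\to0$. Since $B_d(0,r)=p_d(x(r))$, all second differences of $p(x(r))$ vanish, so $p(x(r))=\pi+rm$. If $m\ne0$, then (10) is (4) with $\sigma_d(r)=h_*(x(r))-g_d(x(r))$, contradicting A3. Thus $m=0$. As $x_0$ was arbitrary, $\zeta_jp=0$ on $O$.

*Step 2.* The field $\zeta=\sum_jj\,\zeta_j$ satisfies $\zeta p=0$, $\zeta q=0$ and $\zeta(h_j-h_l)=j-l$. Lemma 3 gives (8) on a nonempty open $O'\subset O$. In particular $L\le K$.

*Step 3.* By (8) at $t=0$, $q$ is a fixed linear function of $p$ on $O'$. Choose $\xi$ with $\xi p=0$ and with the $\xi g_d$ distinct. Then $\xi q=0$ on $O'$ as well. Lemma 3, with the two structures exchanged, gives $K\le L$. So $K=L$ and $\iota$ is a permutation.

*Step 4.* For each permutation $\iota$, let $F_\iota$ be the set of $x\in\mathcal X$ at which $A_d$ and $C_{\iota(d)}$ have the same value and the same gradient in $x$, for all $d$ and $t$. These finitely many sets are closed in $\mathcal X$. Their union is dense by Steps 1 to 3, so it equals $\mathcal X$.

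Suppose $x$ lies in two of them. Then for some $d\ne l$, $A_d$ and $A_l$ have the same value and gradient at $x$ for all $t$. Choose $v\in\ker\partial p(x)$ with $v'\nabla g_d\ne v'\nabla g_l$. Differentiating in the direction $v$ gives

$$it\,(v'\nabla g_d)A_d(t,x)=it\,(v'\nabla g_l)A_d(t,x).$$

This is false for small $t\ne0$, because $A_d(0,x)>0$. So the sets $F_\iota$ are disjoint. Since $\mathcal X$ is connected, one of them equals $\mathcal X$. ∎

PROOF of Corollary 1: Case (a) is immediate. For the other cases, suppose (4) holds. For each $t\ne0$, the function $y_d(r)=|a_d(t,\pi+rm)|^2$ is then a linear combination of $1$, $\cos tr$ and $\sin tr$ on $I$.

In case (b), choose $d$ with $m_d\ne0$ and $t\ne0$ with $\chi_d(t)\ne0$. Then $y_d$ is a polynomial of degree two, a contradiction.

In case (c), analyticity extends the trigonometric formula to the whole bounded interval on which $\pi+rm\in\mathcal S$. At an endpoint $r_*$, some coordinate $\pi_d+r_*m_d$ is zero. Since $|a_d(t,\pi+rm)|\le\pi_d+rm_d$, we have $y_d(r)=O((r-r_*)^2)$. So $y_d(r)$ is a multiple of $1-\cos t(r-r_*)$. For fixed $r$, $a_d(t,\pi+rm)$ therefore vanishes at every positive multiple of $2\boldsymbol\pi/|r-r_*|$, where $\boldsymbol\pi=3.14\ldots$. This is a contradiction.

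For case (d) we verify the conditions of (c). Let $f$ be the density of $\eta_d$, let $\chi$ be the characteristic function of $N_d$, and write $\rho=\rho_d$ and $b=(v_l-v_d)_{l\ne d}$. Then

$$a_d=\chi(t)\,e^{it\rho'b}\,G(t,b),\qquad G(t,b)=\int_{u\ge0}e^{it\rho'u}f(u+b)\,du. \tag{11}$$

The density $f$ is normal or equals $(K-1)!\prod_le^{u_l}/(1+\sum_le^{u_l})^K$. In either case it is positive, and it and its derivatives decay at least exponentially. It also extends holomorphically, with an integrable bound, to arguments with small imaginary parts. So $G(t,\cdot)$ is real analytic.

The map from utility differences to choice probabilities is a bijection onto $\mathcal S$ (Hotz and Miller 1993, Norets and Takahashi 2013). It is analytic by (11) at $t=0$. Its Jacobian, with one treatment omitted, is strictly diagonally dominant. Its inverse is therefore analytic, and so is $a_d(t,\cdot)$.

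Suppose no coordinate of $\rho$ is zero. Repeated integration by parts in each coordinate gives, as $t\to\infty$,

$$G(t,b)\sim\prod_l(-it\rho_l)^{-1}\sum_{n\ge0}(-it)^{-n}\,H_n\!\left(\frac{\partial_1}{\rho_1},\frac{\partial_2}{\rho_2},\dots\right)f(b). \tag{12}$$

Here $H_n$ is the sum of all monomials of degree $n$ in its arguments. Since $f(b)>0$, $a_d$ is nonzero for all large $t$. If some coordinates of $\rho$ are zero, integrate them out first. This leaves a positive, smooth, rapidly decreasing function of the others, and the same conclusion follows. If $\rho=0$, then $a_d=\pi_d\chi$ has no zeros. So (c) applies. ∎

PROOF of Theorem 2: The proof of Theorem 1 uses A3 only to exclude $m\ne0$ in Step 1. For the first claim, it is enough to show that $m\ne0$ makes the family interchangeable. Keep the notation of that step, which already gives (4).

Choose $\xi$ with $\xi p=0$ and $\xi(g_2-g_1)=1$, and let $y(s)$ be its integral curve with $y(0)=x_0$. The operator $(\xi-it\,\xi g_2)(\xi-it\,\xi g_1)$ annihilates $\varphi$, since its two factors commute. By Lemma 2 applied to the competing structure, it annihilates $C_j$ for nearly all $t$. Solving along the curve gives functions $u_1,u_2$ with

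$$C_j(t,y(s))=\sum_{d=1}^2u_d(t)e^{itg_d(y(s))}.$$

By (9), we also have $itC_j=\mathcal E\varphi=\sum_de^{itg_d}f_d$, where $f_d$ is defined by (7) with $\mathcal D=\mathcal E$. Hence

$$\sum_de^{itg_d(y(s))}\left[f_d(t,y(s))-it\,u_d(t)\right]=0 .$$

Apply Lemma 1 as in the proof of Lemma 2, with $u_1$ and $u_2$ added to the list. For all but finitely many $s$ near zero, each bracket vanishes for nearly all $t$. Letting $s\to0$ along a sequence gives $f_d(t,x_0)=it\,u_d(t)$ for nearly all $t$.

By (10), $\mathcal EA_d(t,x_0)=it\,e^{ith_*(x_0)}\psi_{d1}(t)$. It follows that

$$C_j(t,y(s))=e^{it\beta(s)}\left[\psi_{11}(t)+\psi_{21}(t)e^{its}\right],$$

where $\beta(s)=h_*(x_0)+g_1(y(s))-g_1(x_0)$. Since $p$ is constant along $y(s)$, (10) also gives

$$\varphi(t,y(s))=e^{it\beta(s)}\left[\psi_{10}(t)+\psi_{11}(t)+\left(\psi_{20}(t)+\psi_{21}(t)\right)e^{its}\right].$$

By continuity, both formulas hold for all $t\ne0$. The two functions in (5) thus equal $e^{-it\beta(s)}(\varphi-C_j)$ and $e^{-it\beta(s)}C_j$. These are Fourier transforms of nonzero finite positive measures, so the family is interchangeable.

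Conversely, let the family be interchangeable. Take $\mathcal X=I\times J$ with $x=(r,s)$, and set

$$p=\pi+rm,\qquad g_1=-\sigma_1(r),\qquad g_2=s-\sigma_2(r).$$

This structure satisfies A1 and A2. Write $c_1(t,s)$ and $c_2(t,s)$ for the two Fourier transforms in (5). By (4),

$$\varphi(t,x)=c_1(t,s)+e^{itr}c_2(t,s).$$

Put $h_1=0$, $h_2=r$ and $q_j(s)=c_j(0,s)>0$.

For $r\ne r'$, (4) shows that $\psi_{21}(t)(e^{itr}-e^{itr'})\to m_2(r-r')$ as $t\to0$. So $it\,\psi_{21}(t)\to m_2$, and $m_2\ne0$ because $m_1=-m_2$. Therefore

$$q_2(s)-q_2(s')=\lim_{t\to0}\psi_{21}(t)\left(e^{its}-e^{its'}\right)=m_2(s-s').$$

Thus $s$ is an affine function of $q$, and $(2,q,h,c)$ is an observationally equivalent structure that satisfies A1 and A2. Its probabilities vary with $s$, while those of the original structure do not. It is therefore not a relabeling. ∎

PROOF of Theorem 3: Define $Q$ by replacing the sample mean in $Q_n$ with an expectation. For each $\theta$, the strong law, Fubini's theorem and bounded convergence give $Q_n(\theta)\to Q(\theta)$ almost surely. On each $\Theta_L$, both $Q_n$ and $Q$ are Lipschitz with constant one. By compactness, the convergence is almost surely uniform on $\Theta$.

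If $Q(\theta)=0$, then $E\{[\varphi(t,X)-\varphi_\theta(t,X)]e^{iu'X}\}=0$ for almost all $(t,u)$, and by continuity for all $(t,u)$. Uniqueness of Fourier transforms and continuity in $x$ give $\varphi_\theta=\varphi$ on $\mathcal X$. By Theorem 1, $\theta$ is a relabeling of the true structure. So $Q$ is bounded away from zero on each $\Theta_L$ with $L\ne K$, and outside any neighborhood of the relabelings in $\Theta_K$. Since $Q$ is zero at the true structure, $Q(\widehat\theta)\to0$, and the result follows. ∎

PROOF of Theorem 4: Work on a small ball $O$ on which $\partial p$ and $\partial q$ have constant rank. For each structure, the vector in A2′ extends to a smooth field in the kernel of the Jacobian, and the derivatives of the regression functions along it remain distinct after shrinking $O$. So Lemma 2 applies to the true structure. If $L=1$, go to Step 3 as before.

If $L\ge2$, let $\zeta$ be the field for the competing structure. Define

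$$\mathcal Df=e^{-it\sum_jh_j}\operatorname{Wr}\left[e^{ith_1},\dots,e^{ith_L},f\right],$$

with derivatives taken along $\zeta$. The coefficients of $\mathcal D$ are polynomial in $t$. Since $\zeta q=0$, we have $\mathcal DC_j=0$ for every $j$, and hence $\mathcal D\varphi=0$. By Lemma 2, (6) holds along every integral curve of $\zeta$, with $\alpha_j(r)=h_j(x(r))$. So A3′ implies $\zeta p=0$, and Lemma 3 gives (8).

Steps 3 and 4 of the proof of Theorem 1 use only A1 and A2′, and they complete the proof. ∎

PROOF of Corollary 2: We start with a fact about (6). Suppose it holds, along a sequence $t\to\infty$, with its last function replaced by $e^{itS(r)}B(t,r)$. Suppose $S$ is smooth and real, and $B(t,r)\sim\sum_{n\ge0}B_n(r)t^{-n}$, where the expansion can be differentiated term by term in $r$ and $B_0$ never vanishes. We claim that all the $B_n$ are constant on a common subinterval.

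Divide all functions in the Wronskian by $e^{itS}$, which preserves its vanishing. Put $\lambda_j=\alpha_j'-S'$. Shrink the interval so that each $\lambda_j$ is either never zero or identically zero. After its exponential factor is removed, column $j$ has entries $(it\lambda_j)^\nu+O(t^{\nu-1})$ in rows $\nu=0,\dots,L$. The cofactor of $\partial_r^\nu B$ is therefore $O(t^{T-\nu})$, where $T=L(L+1)/2$.

If no $\lambda_j$ is zero, the Vandermonde formula shows that the cofactor of $B$ has exact order $t^T$. This forces $B_0=0$, a contradiction. So exactly one $\lambda_j$ is identically zero, and its column is $(1,0,\dots,0)'$. The cofactor of $B$ then vanishes, and that of $\partial_rB$ has exact order $t^{T-1}$. Hence

$$\partial_rB=\sum_{\nu=2}^LO(t^{-1})\,\partial_r^\nu B .$$

Inserting the expansion gives $B_0'\equiv0$, then $B_1'\equiv0$, and so on. This proves the claim.

Now suppose A3′ fails. In case (a), choose $d$ and a subinterval on which $p_d(x(r))$ has a nonzero derivative. Apart from exponential factors, the left side of (6) is $\chi_d(t)$ times a polynomial in $t$. Since $\chi_d\ne0$ near zero, that polynomial vanishes identically. The claim, with $S=g_d(x(r))$ and $B=p_d(x(r))$, gives a contradiction.

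In case (b), let $f$ be the density of $\eta$ and let $M$ be its dimension. Equations (11) and (12) hold with $b=b(p(x(r)))$. Expansion (12) can be differentiated in $b$, because it also applies to the derivatives of $f$. Remove the nonzero factor $\chi(t)\prod_l(-it\rho_l)^{-1}$, and apply the claim with $S=g_d+\rho'b$. On a subinterval, each ratio

$$R_n=\frac{H_n(\partial_1/\rho_1,\dots,\partial_M/\rho_M)f(b)}{f(b)}$$

is then constant.

Let $y_l=\rho_l^{-1}\partial_l\log f(b)$. Since $f$ is a nondegenerate normal density, $y$ is an invertible affine function of $b$, and $R_n$ equals $H_n(y)$ plus a polynomial in $y$ of lower degree.

The identity $\sum_nH_n(y)z^n=\prod_l(1-y_lz)^{-1}$ shows that $H_1,\dots,H_M$ vanish together on $\mathbb C^M$ only at $y=0$. Every common level set of $R_1,\dots,R_M$ in $\mathbb C^M$ is therefore bounded. A bounded complex algebraic set is finite. By continuity, $y$, and hence $b$ and $p$, are constant on the subinterval. This contradicts $dp(x(r))/dr\ne0$. ∎
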